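# A Trichotomy for Changepoint Estimation in Sparse Dynamic Stochastic Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small a change in the connectivity matrix of a multilayer stochastic block model can be located when the communities are unknown. Chatterjee, Mukherjee and Sadhukhan proved a lower bound $\theta_0$ on the required signal strength. We determine when it can be attained, and raise it polynomially when it cannot.

Our setting has $n$ nodes, a fixed number $K$ of communities, any positive connectivity matrix, a bounded overall degree, and a changepoint in the middle half of a growing number of layers. Along suitable subsequences of $n$, and for all but at most $K-1$ values of the degree, the directions of change fall into three types. Their lower bounds are of order $\theta_0$, $n^{1/4}\theta_0$ and $n^{1/2}\theta_0$. Under a rank condition we match the first two, including the localization rates, with estimators that know the pre-change model and need not run in polynomial time. For the third type, no change of vanishing relative size can be located.

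The main step is a gap theorem in the same setting. If the information distinguishing two communities tends to zero, then it is $O(1/n)$, even while other communities are partly recoverable.

## 1 INTRODUCTION

Community structure makes a change in a network sequence easier to find, because the edges between two communities can be pooled. Chatterjee et al. (2025) quantified this gain for multilayer stochastic block models (MSBMs). For fixed $K$, their lower bound $\theta_0$ is smaller by a factor of order $\sqrt n$ than the signal strength needed by methods that ignore communities. Their estimator approaches $\theta_0$ when the communities can be estimated accurately.

That lower bound treats the memberships as known, so it does not measure the cost of learning them. This cost matters most when the degree, summed over all layers, is bounded. Accurate clustering is then impossible. Some pairs of communities can still be told apart better than by chance, while others cannot.

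We show that the cost of learning the memberships takes only three forms. Group together the communities that cannot be told apart. A change in the average connectivity within or between groups can be located at the scale $\theta_0$. A change that preserves these averages, but alters the connectivity of some community to some group, requires $n^{1/4}\theta_0$. Any other change requires at least order $n^{1/2}\theta_0$. The classification holds up to the information-theoretic recovery thresholds, and its proof needs no formula for those thresholds.

## 2 CONTRIBUTIONS AND COMPARISON WITH RELATED WORKS

### 2.1 Setup

Fix $K\ge2$, a positive probability vector $\pi$, a symmetric $K\times K$ matrix $B$ with positive entries, a symmetric matrix $\Delta\neq0$, and $\beta>0$. The labels $z_1,\dots,z_n$ are i.i.d. with law $\pi$. Given the labels, all edges are independent and

$$\mathbb P\big(A^{(t)}_{ij}=1\mid z\big)=\frac{\beta}{nT}\big(B+\eta'\mathbf 1_{\{t>\tau\}}\Delta\big)_{z_iz_j},\qquad i<j,\ t\in[T].\tag{1}$$

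The number of layers $T=T_n$ tends to infinity at any rate. Let $\mathcal C(\eta)$ be the class of these models with $T/4\le\tau\le3T/4$ and $\eta\le\eta'\le2\eta$. Splitting is covered by letting $B$ have repeated rows, as in the lifting of Chatterjee et al. (2025). Merging is covered by reversing time.

In their notation, the degree is $d\asymp1/T$, the cushion is $\kappa\asymp T$, and the signal strength is $\|B_0-B_1\|_F\asymp\eta/(nT)$. Their threshold $\theta_0=\sqrt{(K/n)^3d/\kappa}$ thus corresponds to $\eta\asymp n^{-1/2}$.

**Notation.** On $\mathbb R^K$ we use the inner product $\langle f,g\rangle=\sum_a\pi_af(a)g(a)$. Its norm, and the associated Hilbert–Schmidt norm, are written $\|\cdot\|$. For $f\ge0$ put $|f|=\langle\mathbf1,f\rangle$. Products and exponentials of vectors are entrywise. Set

$$\mathbf B=B\operatorname{diag}(\pi),\qquad\boldsymbol\Delta=\Delta\operatorname{diag}(\pi),\qquad e_a=\pi_a^{-1}\mathbf 1_{\{a\}}.$$

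Both operators are self-adjoint, and $B_{ab}=\langle e_a,\mathbf Be_b\rangle$. The *belief* of node $i$ given some data is $m_i=\mathbb E[e_{z_i}\mid\text{data}]$. It lies in the simplex $\mathcal S=\{m\ge0:|m|=1\}$.

**Definition 2.1.** The experiment $\mathcal E_\beta(N,k)$ has $N$ *ordinary* nodes and $k$ *anchors*, all with i.i.d. labels from $\pi$. Given the labels, the edge counts in layer $t$ are independent Poisson variables with means $\frac\beta{nT}(B+\eta_t\Delta)_{z_iz_j}$. We observe all layers and the labels of the anchors. The experiment has *amplitude* $\eta$ if $\max_t|\eta_t|\le\eta$. It is *unperturbed* if all $\eta_t=0$, in which case $T$ is irrelevant.

Raising $\beta$, adding nodes and revealing labels all add information. Each operation increases the law of an ordinary node's belief in the convex order $\preceq$, that is, it increases the integral of every continuous convex function. In particular,

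$$\mathcal E_\beta(n,k-j)\preceq\mathcal E_\beta(N,k)\preceq\mathcal E_\beta(n,k+j)\qquad\text{if }|N-n|\le j\le k.\tag{2}$$

Call a sequence of sizes $n$ *admissible* if the belief law in the unperturbed $\mathcal E_\beta(n,\lfloor hn\rfloor)$ converges weakly for all positive rational $\beta,h$. By compactness, every sequence has an admissible subsequence. **From now on, $n$ runs along a fixed admissible sequence.**

For real $\beta>0$ and $h\ge0$, let $\nu_{\beta,h}$ be the monotone limit of these limiting laws as the rational parameters decrease strictly to $(\beta,h)$. This family is monotone and continuous from above. Write $\nu_\beta=\nu_{\beta,0}$.

**Definition 2.2.** The *visible partition* $\mathcal P_\beta$ puts communities $a,b$ in the same cell if $m(a)=m(b)$ for $\nu_\beta$-almost every $m$. Let $\mathcal A$ be the space of vectors that are constant on cells. Let $\bar\Pi$ be the orthogonal projection onto $\mathcal A$, and put $\Pi=I-\bar\Pi$.

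So $a$ and $b$ share a cell when the data, with a vanishing fraction of anchors, cannot distinguish $z_1=a$ from $z_1=b$. The function $(m(a)-m(b))^2$ is convex, so $\mathcal P_\beta$ becomes finer as $\beta$ grows. It is therefore locally constant except at at most $K-1$ values of $\beta$, which we call *critical*.

### 2.2 Our Contributions

For noncritical $\beta$, the following table defines the *type* of $\Delta$ and its *information* $\mathcal I$. The last column is the resulting lower bound on the signal strength.

| Type | Condition | $\mathcal I$ | Order of the lower bound |
|---|---|---|---|
| I | $\bar\Pi\boldsymbol\Delta\bar\Pi\ne0$ | $n\eta^2$ | $\theta_0$ |
| II | $\bar\Pi\boldsymbol\Delta\bar\Pi=0$ and $\boldsymbol\Delta\bar\Pi\ne0$ | $n\eta^4$ | $n^{1/4}\theta_0$ |
| III | $\boldsymbol\Delta\bar\Pi=0$ | $0$ | $n^{1/2}\theta_0$ |

1. For small $\eta$, every estimator has localization error at least of order $T/(1\vee\mathcal I)$, up to rounding (Theorem 4.1).
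2. If the distinct rows of $B$ are linearly independent, $\eta\to0$ and $\mathcal I\to\infty$, then the error $O_P(T/\mathcal I)$ is attainable (Theorem 4.4).
3. In the unperturbed model, the squared posterior difference between communities in one cell has mean $O(1/n)$ (Theorem 4.2).

### 2.3 Summary of Related Theoretical Results

- Chatterjee et al. (2025) prove the lower bound $\theta_0$. Their upper bound requires, in particular, $Td\lambda\to\infty$, where $\lambda$ is the normalized least eigenvalue of the averaged connectivity matrix. Bhattacharjee et al. (2020) also rely on accurate clustering. For type I we attain $\theta_0$ with $Td$ bounded.
- Bhattacharyya et al. (2020) and Wang et al. (2021) treat general inhomogeneous graphs. They obtain the worst-case scale $n^{1/2}\theta_0$, the latter up to logarithms. Their bounds do not classify the changes of a given block model. Gangrade et al. (2018) test for changes in the memberships of two communities.
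- Mossel et al. (2015), Coja-Oghlan et al. (2018a) and, most generally, Mossel et al. (2024) prove contiguity to an Erdős–Rényi graph below the weak recovery threshold. These are the closest results to Theorem 4.2. They concern the case where no community structure is recoverable, whereas we allow any visible partition.

Several ideas are borrowed. Decoupling a posterior by revealing labels is the pinning argument of Montanari (2008) and Coja-Oghlan et al. (2018b). Concentration of beliefs through side observations follows an idea of Barbier and Panchenko (2022). The fixed-point equation and its stability along paths come from the cavity method (Mézard and Montanari, 2009; Decelle et al., 2011). Theorem 4.2 is analogous to sharpness of the percolation transition (Aizenman and Barsky, 1987). Our type II statistic adapts the inner product of independent contrasts used by Wang et al. (2021).

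## 3 PROPOSED METHODOLOGY

The estimators serve to show that the lower bounds are tight. They are given $(\pi,B,\beta)$, the type, and a number $\beta_0\in(0,\beta)$ with $\mathcal P_{\beta_0}=\mathcal P_\beta$. They do not use $\eta$ or the entries of $\Delta$.

### 3.1 Estimation of the Edge-Probability Matrix

Fix $\beta_0<\beta_1<\beta_2<\beta$. Give each observed edge an independent *clock*, uniform on $[0,\beta]$. Draw $s$ uniformly from $[\beta_0,\beta_1]$, and let $G_s$ be the multigraph of edges with clock at most $s$, with their layers forgotten.

For $i\ne j$, let $\widehat P_{ij}$ be the posterior mean of $B_{z_iz_j}$ given $G_s$, computed in the unperturbed model $\mathcal E_s(n,0)$. Put $\widehat P_{ii}=0$.

### 3.2 Estimation of the Changepoint

Using only edges with clocks in $(\beta_1,\beta_2]$, let $H$ be the sum of the first $\lfloor T/4\rfloor$ adjacency matrices minus the sum of the last $\lfloor T/4\rfloor$. Let $\widetilde A^{(t)}$ contain the edges of layer $t$ with clocks above $\beta_2$. Define

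$$Z_t=\widehat P\widetilde A^{(t)}\widehat P\quad\text{(type I)},\qquad Z_t=\operatorname{tr}\big(H\widehat P^2\widetilde A^{(t)}\big)\quad\text{(type II)}.$$

Let $Z^-$ and $Z^+$ be the averages of the first and last $\lfloor T/4\rfloor$ terms of this sequence. The estimator is

$$\hat\tau\in\operatorname*{argmax}_{t\in[T]}\ \sum_{u\le t}\Big\langle Z^--Z^+,\ Z_u-\frac{Z^-+Z^+}2\Big\rangle_F.\tag{3}$$

### 3.3 Motivation behind the Estimation Algorithm

Multiplication by $\widehat P$ retains a fixed proportion of any signal that is constant on cells. A type I change survives multiplication on both sides, which leaves a problem of bounded dimension. A type II change survives on one side only. This leaves a mean shift of unknown direction in about $n$ dimensions, which accounts for the factor $n^{1/4}$. A type III change survives on neither side.

## 4 MAIN RESULTS

All proofs are in the supplementary material.

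### 4.1 Lower Bound

**Theorem 4.1 (Lower Bound).** *Let $\beta$ be noncritical. There are $c,C,\eta_0>0$ such that, for all large $n$ in the admissible sequence and all $0<\eta\le\eta_0$,*

$$\inf_{\hat\tau}\ \sup_{\mathbb P\in\mathcal C(\eta)}\ \mathbb P\left(|\hat\tau-\tau|\ge\Big\lfloor\frac{cT}{1\vee\mathcal I}\Big\rfloor\right)\ge\frac13.$$

*Moreover, each model in $\mathcal C(\eta)$ is within total variation distance $C(\eta+\sqrt{\mathcal I}+1/T)$ of an MSBM without a changepoint.*

Types II and III rest on the next result. Put $\chi=0$ if $\boldsymbol\Delta\mathcal A\subseteq\mathcal A$, and $\chi=1$ otherwise.

**Theorem 4.2 (Gap Theorem).** *Let $\beta$ be noncritical. There are $C,\eta_0>0$ such that, for all large $n$ in the admissible sequence, every experiment $\mathcal E_\beta(n,1)$ of amplitude $\eta\le\eta_0$ satisfies*

$$\mathbb E\|\Pi m_1\|^2\le C\Big(\frac1n+\chi\eta^2\Big).$$

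For $\eta=0$, Definition 2.2 gives only the bound $o(1)$. The improvement to $O(1/n)$ is what rules out intermediate thresholds.

### 4.2 Upper Bound

**Assumption 4.3.** The distinct rows of $B$ are linearly independent.

This holds for every nonsingular $B$. It remains true when communities are duplicated to describe a split.

**Theorem 4.4 (Upper Bound).** *Let $\beta$ be noncritical, let Assumption 4.3 hold, and let $\Delta$ have type I or II. If $\eta\to0$ and $\mathcal I\to\infty$ along the admissible sequence, then the estimator (3) satisfies $|\hat\tau-\tau|=O_P(T/\mathcal I)$, uniformly over $\mathcal C(\eta)$.*

Hence, for noncritical $\beta$, under Assumption 4.3 and with $\eta\to0$, the error $o_P(T)$ is attainable if and only if $\mathcal I\to\infty$.

The following criteria help to identify the visible partition. Call a partition *equitable* if $\mathbf B$ preserves the space of vectors constant on its cells. Let $\lambda_1$ be the largest eigenvalue of $\mathbf B$.

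**Proposition 4.5.**

1. *$\mathcal P_\beta$ is equitable, and communities with equal rows of $B$ share a cell.*
2. *For noncritical $\beta$, every eigenvector of $\mathbf B$ whose eigenvalue $\lambda$ satisfies $\beta\lambda^2\ge\lambda_1$ lies in $\mathcal A$.*
3. *Let $\mathcal P'$ be equitable, and let $\lambda'$ be the operator norm of $\mathbf B$ on the vectors with $\pi$-mean zero on each of its cells. If $\beta\lambda'^2<\min_a\pi_a\cdot\min_{a,b}B_{ab}$, then each cell of $\mathcal P'$ lies within a cell of $\mathcal P_\beta$.*

*Remark 4.6.* Suppose $\mathcal P_\beta$ is the same for all admissible sequences and all $\beta$ in an open interval. Then the theorems hold there along all $n$, since any sequence of counterexamples would have an admissible subsequence. This applies to both examples below.

## 5 EXAMPLES

### 5.1 Community Splitting

Take $\pi=(\frac14,\frac14,\frac12)$, $g=(1,1,-1)^\top$, $f=(1,-1,0)^\top$ and $B=\mathbf1\mathbf1^\top+\vartheta gg^\top$, with $0<|\vartheta|<1$. This is the symmetric two-community model, lifted so that the first community can split.

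If $\beta\vartheta^2>1$, Proposition 4.5 and monotonicity give $\mathcal P_\beta=\{12\mid3\}$. All three types then occur.

- The change $gg^\top$ alters the existing polarization and has type I.
- The change $fg^\top+gf^\top$ splits the first community into halves that lean toward opposite sides. It has type II.
- The change $ff^\top$ splits it into halves that each prefer themselves. It has type III.

None of these changes alters the expected degree of any community.

If $\beta\vartheta^2<1$, all three have type III. To see this, write $m=\mathbf1+yg$. For a uniform sign $X$, the quantity $\mathbb E\big[\mathbb E[X\mid\cdot]^2\big]$ is subadditive over observations that are independent given $X$ (Abbe and Boix-Adserà, 2019, Lemma A.7). Applied to the fixed-point equation of Lemma A.2, this gives $\int y^2d\nu_\beta\le\beta\vartheta^2\int y^2d\nu_\beta$. So there is a single cell.

### 5.2 One Change of All Three Types

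Take $K=4$, uniform $\pi$, and

$$B=\frac1{10}\begin{pmatrix}17&13&5&5\\13&17&5&5\\5&5&17&13\\5&5&13&17\end{pmatrix}.$$

The eigenvalues of $\mathbf B$ are $1,\frac12,\frac1{10},\frac1{10}$. Let $\Delta=fg^\top+gf^\top$ with $f=(1,-1,0,0)^\top$ and $g=(1,1,-1,-1)^\top$. By Proposition 4.5, this change has type III for $\beta<1/2$, type II for $4<\beta<25/2$, and type I for $\beta>100$.

## 6 FUTURE DIRECTIONS

We have not treated critical values of $\beta$, growing $K$, or diverging overall degree. Nor have we shown that $\mathcal P_\beta$ is always independent of the admissible sequence. Computing $\widehat P$ may take exponential time. It would be interesting to know whether polynomial-time estimators obey the same trichotomy, with the partition found by belief propagation in place of $\mathcal P_\beta$.

## References

- Abbe, E. and Boix-Adserà, E. (2019). Subadditivity beyond trees and the chi-squared mutual information. arXiv:1902.02431.
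- Aizenman, M. and Barsky, D. J. (1987). Sharpness of the phase transition in percolation models. *Comm. Math. Phys.*, 108.
- Barbier, J. and Panchenko, D. (2022). Strong replica symmetry in high-dimensional optimal Bayesian inference. *Comm. Math. Phys.*, 393.
- Bhattacharjee, M., Banerjee, M., and Michailidis, G. (2020). Change point estimation in a dynamic stochastic block model. *JMLR*, 21.
- Bhattacharyya, S., Chatterjee, S., and Mukherjee, S. S. (2020). Consistent detection and optimal localization of all detectable change points in piecewise stationary arbitrarily sparse network-sequences. arXiv:2009.02112.
- Brémaud, P. (1981). *Point Processes and Queues*. Springer.
- Chatterjee, S., Mukherjee, S. S., and Sadhukhan, T. (2025). Changepoint estimation in sparse dynamic stochastic block models under near-optimal signal strength. *AISTATS*.
- Coja-Oghlan, A., Efthymiou, C., Jaafari, N., Kang, M., and Kapetanopoulos, T. (2018a). Charting the replica symmetric phase. *Comm. Math. Phys.*, 359.
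- Coja-Oghlan, A., Krzakala, F., Perkins, W., and Zdeborová, L. (2018b). Information-theoretic thresholds from the cavity method. *Adv. Math.*, 333.
- Decelle, A., Krzakala, F., Moore, C., and Zdeborová, L. (2011). Asymptotic analysis of the stochastic block model for modular networks and its algorithmic applications. *Phys. Rev. E*, 84.
- Gangrade, A., Venkatesh, P., Nazer, B., and Saligrama, V. (2018). Testing changes in communities for the stochastic block model. arXiv:1812.00769.
- Mézard, M. and Montanari, A. (2009). *Information, Physics, and Computation*. Oxford University Press.
- Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 19.
- Mossel, E., Neeman, J., and Sly, A. (2015). Reconstruction and estimation in the planted partition model. *Probab. Theory Related Fields*, 162.
- Mossel, E., Sly, A., and Sohn, Y. (2024). Weak recovery, hypothesis testing, and mutual information in stochastic block models and planted factor graphs. arXiv:2406.15957.
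- Wang, D., Yu, Y., and Rinaldo, A. (2021). Optimal change point detection and localization in sparse dynamic networks. *Ann. Statist.*, 49.

---

## Supplementary Material

---

## A PROOFS OF THE MAIN RESULTS

Constants $c,C$ may depend on $(\pi,B,\Delta,\beta)$, the admissible sequence, and parameters fixed earlier in a proof. They never depend on $n$, $T$ or $\eta$. We take $\eta$ small enough that the entries of $B+\eta_t\Delta$ stay bounded away from zero. Their average over layers is $\bar B$.

Replacing the Bernoulli variables in (1) by Poisson variables with the same means costs at most $Cn^2T/(nT)^2=C/T$ in total variation. We therefore work with $\mathcal E_\beta(n,0)$.

### A.1 Proof of the Lower Bound

Let $0\le\tau<\tau'\le3T/4$ and $\eta'(T-\tau')=\eta(T-\tau)$. Let $\mathbb P$ and $\mathbb P'$ be the models with parameters $(\tau,\eta)$ and $(\tau',\eta')$. We claim that

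$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le C\,\frac{\tau'-\tau}T\,(\eta^2+\mathcal I).\tag{4}$$

For a pair $e=ij$, write $\Delta_e=\Delta_{z_iz_j}$ and $\widetilde B_e=(B+\eta\Delta)_{z_iz_j}$. Let $N_e$ count the edges on $e$ after layer $\tau$. The first $\tau$ layers and the counts $(N_e)$ have the same joint law under both models. Only the layers of the later edges distinguish them.

Under $\mathbb P$, these layers are independent and uniform on $(\tau,T]$. Under $\mathbb P'$, given $z$, they are independent, and their density relative to the uniform law is

$$1+g_t\Delta_e/\widetilde B_e,\qquad g_t=\eta'\mathbf1_{\{t>\tau'\}}-\eta.$$

The average of $g_t^2$ is $\bar g=\eta^2(\tau'-\tau)/(T-\tau')$. By the chain rule and convexity, the divergence is at most the sum over $e$ of the expected divergence of the layers on $e$, conditional on all other data.

Let $\mathcal F_e$ be the data on the other pairs. Suppose $e$ carries exactly one edge in total, and that it comes after $\tau$. This event has conditional probability at most $C/n$. The conditional density of the edge's layer is

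$$1+g_t\,\frac{\mathbb E'[\Delta_ew_e\mid\mathcal F_e]}{\mathbb E'[\widetilde B_ew_e\mid\mathcal F_e]},\qquad w_e=e^{-\beta\bar B_{z_iz_j}/n}=1+O(1/n).$$

Its divergence is at most $C\bar g\big(\mathbb E'[\Delta_e\mid\mathcal F_e]^2+n^{-2}\big)$. If $e$ carries at least two edges, conditioning on $z$ bounds the divergence by $C\bar gN_e$. This case contributes at most $C\bar g/n^2$ per pair. Summing and applying Jensen's inequality gives

$$\mathrm{KL}(\mathbb P'\|\mathbb P)\le C\bar g\,\big(1+n\,\mathbb E'\widehat\Delta^2\big),\qquad\widehat\Delta=\mathbb E'[\Delta_{z_1z_2}\mid\text{all data}].$$

For type I, boundedness of $\widehat\Delta$ gives (4). For types II and III we have $\bar\Pi\boldsymbol\Delta\bar\Pi=0$, so

$$\Delta_{z_1z_2}=\langle\Pi e_{z_1},\boldsymbol\Delta e_{z_2}\rangle+\langle\bar\Pi e_{z_1},\boldsymbol\Delta\Pi e_{z_2}\rangle.$$

Condition additionally on $z_2$ in the first term and on $z_1$ in the second. Since $\mathcal E_\beta(n-1,1)\preceq\mathcal E_\beta(n,1)$, Theorem 4.2 gives $\mathbb E'\widehat\Delta^2\le C(1/n+\chi\eta^2)$. Type III has $\chi=0$, so (4) follows in both cases.

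Now take $\tau=\lfloor T/2\rfloor$ and $\tau'=\tau+2\lfloor cT/(1\vee\mathcal I)\rfloor$. If $\tau'=\tau$, there is nothing to prove. Otherwise, for small $c$, both models belong to $\mathcal C(\eta)$ and the bound (4) is at most $1/8$. By Pinsker's inequality, every test between them errs with probability at least $3/8-C/T$ under one of them. This proves the first assertion.

For the second, let $(\tau',\eta')$ be the given model and apply (4) with $\tau=0$. ∎

### A.2 Proof of the Upper Bound

We need two lemmas, which are proved in Section B. Let $\mathsf W$ be the Wasserstein-1 distance between laws on $\mathcal S$. Call $(\beta,h)$ *regular* if $h>0$ and the map $(\beta,h)\mapsto\nu_{\beta,h}$ is continuous there. Almost every point is regular, because countably many convex functions determine weak convergence and their integrals are coordinatewise monotone.

Given $\delta>0$ and an experiment $\mathcal E_\beta(n,\lfloor hn\rfloor)$ of amplitude at most $\delta$, let $\mathcal G_0$ be generated by its data and any independent randomization. Draw ordinary nodes $v_1,v_2,\dots$ uniformly with replacement. Obtain $\mathcal G_j$ by revealing the first $j$ of them, with their labels. Put $w=\lfloor\delta n\rfloor$, draw $J$ uniformly from $\{w+1,\dots,2w\}$, and set $\mathcal G^+=\mathcal G_J$. Let $m_i^+$ be the beliefs given $\mathcal G^+$, and let $\hat\nu$ be their empirical law over $i\in[n]$.

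**Lemma A.1.**

*(a) Draw $L$ further ordinary nodes independently and uniformly. The expected squared total variation distance between the posterior of their labels given $\mathcal G^+$ and the product of its marginals is at most $L^2\log K/w$.*

*(b) Let $(\beta,h)$ be regular and $\epsilon>0$. For every sufficiently small $\delta$ and all large $n$,*

$$\mathbb E[\mathsf W(\hat\nu,\nu_{\beta,h})\mid\mathcal G_0]\le\epsilon+\zeta,\qquad\text{where }\mathbb E\zeta^2\le C/n.$$

Let $\iota$ be the law of $e_a$ for $a\sim\pi$. For a law $\nu$ on $\mathcal S$ with mean $\mathbf1$, let $\mathcal B_h(\nu)$ be the law of the belief about $a\sim\pi$ given a Poisson process on $\mathcal S$ with intensity $\beta(\mathbf Bm)(a)\,(\nu+h\iota)(dm)$. For continuous $\Psi$, positively homogeneous of degree one, Bayes' rule gives

$$\int\Psi\,d\mathcal B_h(\nu)=\sum_{L\ge0}\frac{\beta^L}{L!}\int\Psi\Big(e^{-\beta(1+h)\mathbf B\mathbf1}\prod_{j\le L}\mathbf Bm_j\Big)\prod_{j\le L}(\nu+h\iota)(dm_j).\tag{5}$$

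**Lemma A.2.** *For all $\beta>0$ and $h\ge0$, we have $\nu_{\beta,h}=\mathcal B_h(\nu_{\beta,h})$. The support of $\nu_\beta$ spans $\mathcal A$, and $\mathbf B\mathcal A\subseteq\mathcal A$.*

*Proof of Theorem 4.4.* Fix any sequence of models in $\mathcal C(\eta)$. Let $\Delta_z=(\Delta_{z_iz_j})_{i,j}$, with its diagonal set to zero.

**Step 1: the signal survives multiplication by $\widehat P$.** Fix $\delta>0$, and $h\in(0,1)$ such that $(s,h)$ is regular for almost every $s$. For the analysis only, add $\lfloor hn\rfloor$ anchors with clocked edges and reveal $J$ labels as above. Let $\mathcal G_s^+$ contain the revealed labels and all edges with clock at most $s$, with layers forgotten. This is the setting of Lemma A.1 with one layer and matrix $\bar B$.

Define a reference law $\mathbb Q$ as follows. The clocked graph on $[n]$ follows the unperturbed model. Independently of it, the revealed labels are i.i.d. from $\pi$, and edges at anchors arrive at rate $1/n$ per pair. Conditioning on $z$ shows that the true law has divergence at most $Cn(\eta^2+h+\delta)$ from $\mathbb Q$.

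In clock time, the intensity of the pair $ij$ is $\lambda=\mathbb E[\bar B_{z_iz_j}\mid\mathcal G_s^+]/n$ under the true law and $\lambda'=\widehat P_{ij}/n$ under $\mathbb Q$. By the likelihood formula for point processes (Brémaud, 1981), the divergence is at least

$$\mathbb E\int\sum_{i<j}\big(\lambda\log(\lambda/\lambda')-\lambda+\lambda'\big)\,ds.$$

Both intensities lie in $[c/n,C/n]$. Together with Lemma A.1(a), this gives, for our uniformly drawn $s$,

$$\frac1{n^2}\,\mathbb E\sum_{i,j}\big(\widehat P_{ij}-\langle m_i^+,\mathbf Bm_j^+\rangle\big)^2\le C(\eta^2+h+\delta)+o(1),$$

with $C$ independent of $h$ and $\delta$.

Write $(f\otimes g)x=\langle g,x\rangle f$, and put $\mathbf Q_s=\int m\otimes m\,d\nu_s$ and $\mathbf V_s=\mathbf Q_s^{1/2}\mathbf B\mathbf Q_s$. Let $n\to\infty$, then $\delta\to0$, then $h\to0$. In probability, Lemma A.1 and the law of large numbers give

$$\frac1n\sum_im_i^+\otimes(e_{z_i}-m_i^+)\to0,\qquad\frac1n\sum_im_i^+\otimes m_i^+\to\mathbf Q_s,\qquad\frac1n\sum_ie_{z_i}\otimes e_{z_i}\to I.$$

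Since $\widehat P$ does not depend on $h$ or $\delta$, it follows that

$$n^{-2}\|\widehat P\Delta_z\|_F=\|\mathbf V_s\boldsymbol\Delta\|+o_P(1),\qquad n^{-3}\|\widehat P\Delta_z\widehat P\|_F=\|\mathbf V_s\boldsymbol\Delta\mathbf V_s^*\|+o_P(1).\tag{6}$$

By Lemma A.2 and monotonicity, $c\bar\Pi\le\mathbf Q_s\le C\bar\Pi$ as quadratic forms for $s\in[\beta_0,\beta_1]$. By Proposition 4.5(1), vectors in $\mathcal A$ are constant on classes of equal rows. Assumption 4.3 then makes $\mathbf B$ invertible on $\mathcal A$, so $\|\mathbf V_sf\|\ge c\|\bar\Pi f\|$ for all $f$. The first limit in (6) is therefore bounded below for type II, and the second for type I.

**Step 2: a localization bound.** Suppose the $Z_t$ are independent, their mean is constant on each side of $\tau$ and jumps by a vector of length $D$, and $\mathbb E\|Z_t-\mathbb EZ_t\|_F^2\le\sigma^2$. Fix $0<u\le T$.

Consider the averages of the noise over the two end blocks, and over all intervals $(\tau-l,\tau]$ and $(\tau,\tau+l]$ with $l\ge u$. By the Hájek–Rényi inequality, they all have norm at most $D/10$, except with probability $C\sigma^2/(uD^2)$. On this event, the objective in (3) at $\tau\pm l$ is smaller than at $\tau$ by at least $l(0.5-0.2-0.1-0.04)D^2>0$. Hence $|\hat\tau-\tau|=O_P(\sigma^2/D^2)$.

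**Step 3: the two types.** Given $z$, edges in disjoint clock ranges are independent. The entries of $\widehat P$ are bounded. The mean of $\widetilde A^{(t)}$ jumps by a constant multiple of $\eta'\Delta_z/(nT)$.

For type I, condition on $(z,\widehat P)$. By (6), $D\ge c\eta n^2/T$ with high probability, and $\sigma^2\le Cn^3/T$. The error is thus $O_P(T/(n\eta^2))$.

For type II, first condition on $(z,\widehat P)$. By (6), the mean of $\operatorname{tr}(H\widehat P^2\Delta_z)$ has absolute value at least $c\eta n^3$ with high probability. Its variance is at most $Cn^5=o(\eta^2n^6)$. Also $\mathbb E\|H\widehat P\|_F^2\le Cn^2$. Conditioning further on $H$, we get $D\ge c\eta^2n^2/T$ with high probability, and

$$\sigma^2\le\frac{C}{nT}\|H\widehat P^2\|_F^2=O_P(n^3/T).$$

The error is thus $O_P(T/(n\eta^4))$. ∎

### A.3 Proof of Theorem 4.2

For independent $m_1,\dots,m_r$ with law $\nu$, put

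$$\mathbf M_r=\operatorname{diag}(m_1)\mathbf B\cdots\operatorname{diag}(m_r)\mathbf B,\qquad\mathbf M_0=I,\qquad|\mathbf M_r|=|\mathbf M_r\mathbf1|.$$

Since $B$ is positive, we have

$$|\mathbf M_rf|\asymp|\mathbf M_r|\,|f|\qquad(f\ge0),\tag{7}$$

with constants depending only on $B$. Writing $\wedge^2$ for the second exterior power, define

$$\Gamma_r(\nu)=\mathbb E\frac{\|\wedge^2\mathbf M_r\|^2}{|\mathbf M_r|^3},\qquad\Lambda_r(\nu)=\mathbb E\frac{\|\mathbf M_r\Pi\|^2}{|\mathbf M_r|}.$$

**Lemma A.3.** *For every $\beta$, we have $\limsup_r\beta\,\Gamma_r(\nu_\beta)^{1/r}\le1$. For noncritical $\beta$, we also have $\limsup_r\beta\,\Lambda_r(\nu_\beta)^{1/r}<1$.*

Fix the perturbation $(\eta_t)$, and let $\mu_k$ be the value of $\mathbb E\|\Pi m_1\|^2$ in $\mathcal E_\beta(n,k)$. The sequence $(\mu_k)$ is bounded and nondecreasing. We will show that, for $k\le\sqrt n$,

$$\mu_k\le\frac12\mu_k+C\Big(\frac{k+1}n+\chi\eta^2\Big)+\sum_{\ell\ge1}c_\ell(\mu_{k+\ell}-\mu_k),\tag{8}$$

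where the $c_\ell\ge0$ are constants with $\sum_\ell c_\ell e^\ell<\infty$.

This suffices. Choose $\alpha>0$ with $\sum_\ell c_\ell(e^{\alpha\ell}-1)\le1/4$, and let $\Sigma=\sum_{k\ge0}e^{-\alpha k}\mu_k$. Summing (8) with these weights gives

$$\Sigma\le\tfrac34\Sigma+C(1/n+\chi\eta^2)+Ce^{-\alpha\sqrt n}.$$

The theorem follows because $\mu_1\le e^\alpha\Sigma$.

**Step 1: expansion over neighborhoods.** Fix a depth $R\ge1$, to be chosen at the end. A *shape* $\mathcal T$ is a rooted ordered tree of depth at most $R$. By its *leaves* we mean its $L\ge0$ vertices at depth exactly $R$. Let $\ell$ be its number of vertices, and put

$$\omega(\mathcal T)=\beta^{\ell-1}\Big/\prod_v(\text{number of children of }v)!.$$

Induction on $R$ shows that $\sum_{\mathcal T}\omega(\mathcal T)C^\ell<\infty$ for every $C$.

Define a multilinear map $F(x_1,\dots,x_L)$ as follows. Place $x_j\in\mathbb R^K$ at leaf $j$. At every other vertex put $F_v=e^{-\beta\mathbf B\mathbf1}\prod_{v'}\mathbf BF_{v'}$, where $v'$ runs over the children of $v$. Then $F$ is the value at the root. Given a layer for each edge, define $F^\eta$ in the same way, using $B+\eta_t\Delta$ on an edge of layer $t$ and $\bar B$ in the exponentials.

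Let $\Psi(y)=\|\Pi y\|^2/|y|$. This function is convex and homogeneous of degree one.

Let $I$ be the set of nodes at distance less than $R$ from node 1 in the union of the layers. Counting short paths and cycles shows that, outside an event of probability $C(k+1)/n$, the edges meeting $I$ form a tree without anchors.

Fix such a tree, including its nodes and layers, and let $\mathcal F'$ be the data on the complement of $I$. Given $z_1=a$ and the labels outside $I$, this tree occurs with probability $(\beta/nT)^{\ell-1}U(a)$. Here $U(a)$ is the average, over the remaining labels in $I$, of

$$\prod_{\text{edges }ij}(B+\eta_{t(ij)}\Delta)_{z_iz_j}\ \exp\Big(-\frac\beta n\sum_{\text{pairs }ij\text{ meeting }I}\bar B_{z_iz_j}\Big).$$

By Bayes' rule, the tree contributes $(\beta/nT)^{\ell-1}\,\mathbb E\Psi(\mathbb E[U\mid\mathcal F'])$ to $\mu_k$.

Let $i_1,\dots,i_L$ be the leaves, and put $x_j=e_{z_{i_j}}$. Replacing the exponent by $-\beta\sum_{i\in I}\sum_b\pi_b\bar B_{z_ib}$ turns $U$ into $F^\eta(x)$. The mean squared error is at most $C^\ell/n$, because the outside labels are i.i.d. and $k\le\sqrt n$. Both vectors have entries in $[C^{-\ell},C^\ell]$, and on this set $\sqrt\Psi$ has a Lipschitz constant at most exponential in $\ell$.

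Next add $|I|$ fresh ordinary nodes to $\mathcal F'$. The result is the data $\mathcal F$ of $\mathcal E_\beta(n,k)$, which is the same experiment for every shape. By Jensen's inequality, this can only increase the expectation of $\Psi$. By exchangeability, we may take the leaves to be independent uniform ordinary nodes, at a cost of $C^\ell/n$ for coincidences. All conditional expectations below also condition on these indices.

Summing over the at most $(nT)^{\ell-1}$ choices of nodes and layers gives

$$\mu_k\le C\frac{k+1}n+2\sum_{\mathcal T}\omega(\mathcal T)\max_{\text{layers}}\mathbb E\Psi\big(\mathbb E[F^\eta(x)\mid\mathcal F]\big).\tag{9}$$

**Step 2: linearization.** Put $\xi_i=\Pi\,\mathbb E[e_{z_i}\mid\mathcal F]$ and $\bar x_j=\bar\Pi x_j$. By multilinearity,

$$\Pi F^\eta(x)=\Pi F^\eta(\bar x)+\sum_j\Pi F^\eta(\bar x_1,\dots,\bar x_{j-1},\Pi x_j,x_{j+1},\dots,x_L).$$

We make three replacements in the conditional expectation of this identity given $\mathcal F$.

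- Drop the first term. The algebra $\mathcal A$ is preserved by $\mathbf B$, so $\Pi F(\bar x)=0$. If $\chi=0$, then also $\Pi F^\eta(\bar x)=0$. The squared error is at most $C^\ell\chi\eta^2$.
- Replace $\Pi x_j$ by $\xi_{i_j}$. To bound the error, condition also on the labels of the other leaves. By orthogonality of martingale increments, this changes the conditional mean of $\Pi x_j$ by at most $\mu_{k+\ell}-\mu_k+C\ell/n$ in mean square.
- Replace $F^\eta$ by $F$, here and in the denominator of $\sqrt\Psi$. The mean squared error is at most $C^\ell\eta^2\mu_k$.

Write $X=\sum_j\Pi F(\bar x_1,\dots,\bar x_{j-1},\xi_{i_j},x_{j+1},\dots,x_L)$. The expectation in (9) is then at most

$$2S_{\mathcal T}+C^\ell\Big(\frac1n+\chi\eta^2+\eta^2\mu_k+\mu_{k+\ell}-\mu_k\Big),\qquad S_{\mathcal T}=\mathbb E\frac{\|\mathbb E[X\mid\mathcal F]\|^2}{\mathbb E[\,|F(x)|\mid\mathcal F]}.\tag{10}$$

**Step 3: passage to the limiting belief law.** Fix $\epsilon>0$. We have $S_{\mathcal T}\le C^\ell\mu_k$, and the same bound holds for each expression that replaces $S_{\mathcal T}$ below. Choose $\ell_0$ so that shapes with $\ell>\ell_0$ contribute at most $\epsilon\mu_k$ to any of these weighted sums.

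Fix $\epsilon'>0$, small in terms of $\epsilon$, $R$ and $\ell_0$. Choose a regular point $(\beta',h)$ with $\beta'>\beta$ and $\mathsf W(\nu_{\beta',h},\nu_\beta)\le\epsilon'$. Generate $\mathcal F$ from $\mathcal E_{\beta'}(n,\lfloor hn\rfloor)$ by thinning edges and discarding anchors, so that $\mathcal F\subseteq\mathcal G_0$. Take $\delta$ from Lemma A.1(b) for accuracy $\epsilon'$, and require $\eta\le\delta$.

The variable $\varrho=n^{-1}\sum_i\|\xi_i\|^2$ is bounded, $\mathcal G_0$-measurable, and has mean $\mu_k$. Hence

$$\mathbb E[\varrho\,\mathsf W(\hat\nu,\nu_\beta)]\le2\epsilon'\mu_k+C\sqrt{\mu_k/n}\le3\epsilon'\mu_k+C/n.\tag{11}$$

Let $\ell\le\ell_0$. The function $(x,y)\mapsto\|x\|^2/y$ is convex, so replacing $\mathcal F$ by $\mathcal G^+$ in the two conditional expectations can only increase $S_{\mathcal T}$. The $\xi_i$ keep their definition.

By Lemma A.1(a), we may then replace each $x_j$ by $m^+_{i_j}$, with mean squared error $C/n$. We may also remove the projections $\bar\Pi$ from the arguments, because $\int\|\Pi m\|^2d\hat\nu\le C\,\mathsf W(\hat\nu,\nu_\beta)$. Thus

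$$S_{\mathcal T}\le2\sum_{j,j'}\mathbb E\frac{\langle y_j,y_{j'}\rangle}{|F(m^+_{i_1},\dots,m^+_{i_L})|}+C_1\mathbb E[\varrho\,\mathsf W(\hat\nu,\nu_\beta)]+\frac Cn.\tag{12}$$

Here $y_j$ is $\Pi F(m^+_{i_1},\dots,m^+_{i_L})$ with its $j$th argument replaced by $\xi_{i_j}$. The constant $C_1$ does not depend on $\epsilon'$, $h$ or $\delta$.

Given $\mathcal G^+$, the leaves are independent. In the term $(j,j')$, replace the law $\hat\nu$ of every other leaf by $\nu_\beta$. The integrand is Lipschitz in those arguments with constant $O(\|\xi_{i_j}\|\|\xi_{i_{j'}}\|)$, so this only enlarges $C_1$. Finally, restore the shapes with $\ell>\ell_0$.

**Step 4: summation over shapes.** Each integrand is homogeneous of degree one in the value of every branch off the paths to leaves $j$ and $j'$. We sum out these branches using (5) and Lemma A.2. This leaves an independent $\nu_\beta$-distributed vector at each non-leaf vertex of the paths, and a factor $\beta$ for each of their edges. These vectors lie in $\mathcal A$, so $\Pi$ commutes with the resulting products $\mathbf M_r$.

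In this step, $C_0$ denotes constants independent of $R$, and $\Lambda_r,\Gamma_r$ are evaluated at $\nu_\beta$.

For a marked leaf carrying $(m,\xi)$, the terms with $j=j'$ sum to

$$\beta^R\,\mathbb E\frac{\|\mathbf M_R\xi\|^2}{|\mathbf M_Rm|}\le C_0\beta^R\Lambda_R\|\xi\|^2,$$

by (7).

For $j\ne j'$, let the marked leaves carry $(m,\xi)$ and $(m',\xi')$. Let $r$ be the depth of their last common ancestor, and put $r'=R-1-r$. These terms sum to

$$\mathcal X(m,\xi;m',\xi')=\sum_{r=0}^{R-1}\beta^{r+2r'+2}\,\mathbb E\frac{\langle\mathbf N\Pi(yu'),\mathbf N\Pi(uy')\rangle}{|\mathbf N(uu')|}.$$

Here $\mathbf N=\mathbf M_r\operatorname{diag}(m_0)$ with $m_0\sim\nu_\beta$, and

$$u=\mathbf B\mathbf M'm,\quad y=\mathbf B\mathbf M'\xi,\quad u'=\mathbf B\mathbf M''m',\quad y'=\mathbf B\mathbf M''\xi',$$

where $\mathbf M',\mathbf M''$ are copies of $\mathbf M_{r'}$. All four random objects are independent.

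The fraction is unchanged when $u$ or $u'$ is rescaled, so normalize $|u|=|u'|=1$. Their entries then lie in a fixed compact subinterval of $(0,\infty)$. On this set the denominator is of order $|\mathbf M_r|$, and its derivatives are $O(|\mathbf M_r|)$. The mixed second derivative of the fraction in $(u,u')$ therefore has norm at most

$$C_0\,\|y\|\,\|y'\|\,\|\mathbf M_r\Pi\|^2/|\mathbf M_r|.$$

For positive vectors, $\big\|u_1/|u_1|-u_2/|u_2|\big\|\le\|u_1\wedge u_2\|/(|u_1||u_2|)$. So replacing $m$ by $\mathbf1$ moves the normalized $u$ by at most $C_0\|\wedge^2\mathbf M'\|/|\mathbf M'|^2$, and likewise for $u'$. By the Cauchy–Schwarz inequality,

$$\mathbb E\frac{\|\mathbf M'\Pi\|\,\|\wedge^2\mathbf M'\|}{|\mathbf M'|^2}\le\sqrt{\Lambda_{r'}\Gamma_{r'}}.$$

It follows that the mixed difference

$$\mathcal X(m,\xi;m',\xi')-\mathcal X(\mathbf1,\xi;m',\xi')-\mathcal X(m,\xi;\mathbf1,\xi')+\mathcal X(\mathbf1,\xi;\mathbf1,\xi')$$

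has absolute value at most $C_0\|\xi\|\|\xi'\|\sum_r(\beta^r\Lambda_r)(\beta^{r'}\Lambda_{r'})(\beta^{r'}\Gamma_{r'})$.

Now average over the two marked leaves. Since $\mathcal X$ is bilinear in $(\xi,\xi')$, each of the three terms containing $\mathbf1$ has average at most $C\sqrt\varrho\,\|\bar\xi\|$ in absolute value, where $\bar\xi=n^{-1}\sum_i\xi_i$. The vectors $\Pi e_{z_i}$ are i.i.d. with mean $\Pi\mathbf1=0$. Hence $\mathbb E\|\bar\xi\|^2\le C/n$.

Altogether, the diagonal and off-diagonal terms have expectation at most $\gamma_R\mu_k+C\sqrt{\mu_k/n}$, where

$$\gamma_R=C_0\Big(\beta^R\Lambda_R+\sum_{r+r'=R-1}(\beta^r\Lambda_r)(\beta^{r'}\Lambda_{r'})(\beta^{r'}\Gamma_{r'})\Big).$$

Lemma A.3 shows that $\gamma_R\to0$.

**Step 5: conclusion.** For small $\epsilon'$, (11), (12) and Step 4 give

$$\sum_{\mathcal T}\omega(\mathcal T)S_{\mathcal T}\le(2\gamma_R+5\epsilon)\mu_k+C/n.$$

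Insert this into (9) and (10). The resulting coefficient of $\mu_k$ is $8\gamma_R+20\epsilon+C\eta^2$. Choose $R$ and $\epsilon$ first, then $\ell_0$, $\epsilon'$, $(\beta',h)$ and $\delta$, and finally $\eta_0$, so that this coefficient is at most $1/2$. This proves (8), with $c_\ell=C^\ell\sum_{|\mathcal T|=\ell}\omega(\mathcal T)$. ∎

## B PROOFS OF VARIOUS LEMMAS

We first record a continuity property.

**Lemma B.1.** *Let $(\beta,h)$ be regular. If $N/n\to1$, $k/n\to h$ and $\eta\to0$, then the belief law in $\mathcal E_\beta(N,k)$ converges to $\nu_{\beta,h}$.*

*Proof.* In the unperturbed case, use (2) and monotonicity to place the experiment between two experiments with nearby rational parameters. Regularity gives the claim.

Now let $B'_t$ and $B''_t$ be the perturbed and unperturbed matrices, in either order. Data with matrices $B''_t$ can be simulated from data with matrices $B'_t$ as follows. Keep each edge with probability $1-C\eta$, where $C$ is large enough that $B''_t-(1-C\eta)B'_t\ge0$. Propose new edges at a label-independent rate $C'\eta\beta/(nT)$ per pair and layer. Reveal the labels of their endpoints, and accept each proposal with the probability that supplies the missing intensity.

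With high probability this reveals $o(n)$ labels, and not that of node 1. So each experiment is dominated by the other with $o(n)$ more anchors, up to an error $o(1)$ in the integral of any continuous convex function. The claim follows from the unperturbed case. ∎

*Proof of Lemma A.1.* (a) Let $E_j$ be the conditional entropy of $z_{v_{j+1}}$ given $\mathcal G_j$ and $v_{j+1}$. This sequence is nonincreasing and lies in $[0,\log K]$. By the chain rule, the expected divergence of the joint posterior given $\mathcal G_j$ from the product of its marginals is $\sum_{l<L}(E_j-E_{j+l})$. Averaging over $j$ telescopes to at most $L^2\log K/w$. Pinsker's inequality finishes the proof.

(b) For $f\in[\frac14,\frac34]^K$, let $\phi_f(m)$ be the binary entropy of $\langle f,m\rangle$. All Taylor coefficients of the binary entropy at $1/3$ are nonzero. The integrals of the $\phi_f$ therefore determine all moments of a law on $\mathcal S$. By compactness, there are finitely many $f$ and a constant $C$ such that every law $\nu'$ satisfies

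$$\mathsf W(\nu',\nu_{\beta,h})\le\frac\epsilon2+C\sum_f\Big|\int\phi_f\,d\nu'-\int\phi_f\,d\nu_{\beta,h}\Big|.$$

It suffices to treat one $f$, with an arbitrarily small accuracy $\epsilon'$.

Put $\bar\phi=\int\phi_f\,d\nu_{\beta,h}$, and let $\Phi_j$ be the average of $\phi_f$ over the $n$ beliefs given $\mathcal G_j$. By concavity, $(\Phi_j)$ is a supermartingale. For small $\delta$ and large $n$, Lemma B.1 gives $|\mathbb E\Phi_j-\bar\phi|\le\epsilon'$ for all $j\le3w$.

Draw conditionally independent $Y_l\sim\mathrm{Bernoulli}(f(z_{v_l}))$. Define

$$X_j=\frac1w\,\mathbb E\big[-\log\mathbb P(Y_{j+1},\dots,Y_{j+w}\mid\mathcal G_j,v_{j+1},\dots,v_{j+w})\,\big|\,\mathcal G_j\big].$$

The chain rule and the fact that conditioning reduces entropy give

$$\mathbb E[\Phi_{j+w}\mid\mathcal G_j]\le X_j\le\Phi_j.\tag{13}$$

In particular, $|\mathbb EX_j-\bar\phi|\le\epsilon'$ for $j\le2w$.

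We next show that $\operatorname{Var}X_j\le Cn/w^2$ for $j\le2w$. The probability inside the logarithm is the ratio of two posterior normalizing sums, one with the likelihood factors of the $Y_l$ and one without. Generate the graph by thinning label-independent Poisson processes of total rate $C/n$ per pair. Let $d_i$ be the degree of node $i$ before thinning, plus the number of $l\le3w$ with $v_l=i$.

Resampling one label $z_i$ changes the logarithm of either sum by at most $C(1+d_i)$. Resampling $v_l$ and the randomness of $Y_l$ changes it by at most the sum of two such terms. Resampling the process on one pair changes it by a quantity with second moment $O(1/n)$. The Efron–Stein inequality bounds the variance of each logarithm by $Cn$, and taking conditional expectations does not increase variance.

Since $w<J\le2w$, (13) and the supermartingale property give

$$\mathbb E[\Phi_J\mid\mathcal G_0]\le X_0,\qquad\Phi_J\ge\mathbb E[X_{2w}\mid\mathcal G_J].$$

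Using $|x|=x+2\max(-x,0)$, we obtain

$$\mathbb E\big[|\Phi_J-\bar\phi|\mid\mathcal G_0\big]\le|X_0-\bar\phi|+2\,\mathbb E\big[|X_{2w}-\bar\phi|\mid\mathcal G_0\big].$$

The right side is at most $3\epsilon'$ plus a variable with second moment at most $C/n$. ∎

*Proof of Lemma A.2.* Let $(\beta,h)$ be regular and take the unperturbed experiment. Add a new ordinary node, and let $m_0$ be its belief given $\mathcal G^+$ and its own edges. Bayes' rule gives

$$\mathbb E\Psi(m_0)=\sum_{L\ge0}\frac{(\beta/n)^L}{L!}\sum_{i_1,\dots,i_L}\mathbb E\Psi\Big(\mathbb E\Big[e^{-\frac\beta n\sum_i\mathbf Be_{z_i}}\prod_j\mathbf Be_{z_{i_j}}\,\Big|\,\mathcal G^+\Big]\Big),$$

where the indices run over all old nodes, including anchors. The $L$th term is at most $C^{L+1}/L!$ in absolute value.

Let $n\to\infty$ and then $\delta\to0$. By Lemma B.1, the left side tends to $\int\Psi\,d\nu_{\beta,h}$. By Lemma A.1 and the law of large numbers, the right side tends to (5) with $\nu=\nu_{\beta,h}$. Approximation from above by regular points extends the equation to all $(\beta,h)$.

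Now take $h=0$. Let $\mathcal A'$ be the unital algebra generated by the vectors $\mathbf Bm$ with $m\in\operatorname{supp}\nu_\beta$. Like every unital subalgebra of $\mathbb R^K$, it consists of the vectors constant on the cells of some partition. It contains $\mathbf B\mathbf1=\int\mathbf Bm\,d\nu_\beta$.

By (5), the support of $\nu_\beta$ spans $e^{-\beta\mathbf B\mathbf1}\mathcal A'=\mathcal A'$. Hence $\mathcal A'=\mathcal A$, and $\mathbf B\mathcal A\subseteq\mathcal A$. ∎

*Proof of Lemma A.3.* The function $q(h)=\int\|m\|^2d\nu_{\beta,h}$ is nondecreasing, so it has a finite derivative at almost every $h>0$. Fix such an $h$, and $r\ge1$.

Consider a random tree whose root label has law $\pi$. An ordinary vertex of label $a$ at depth less than $r$ has $\mathrm{Poisson}(\beta\pi_bB_{ab})$ ordinary children and $\mathrm{Poisson}(h\beta\pi_bB_{ab})$ anchor children of each label $b$. An ordinary vertex of label $a$ at depth $r$ emits an observation with law $m(a)\nu_{\beta,h}(dm)$. By Lemma A.2, the root belief $m^\circ$ has law $\nu_{\beta,h}$.

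Raise the anchor parameter at depth $r-1$ from $h$ to $h+\delta$, and call the new root belief $m^\bullet$. The map $\mathcal B_h(\nu)$ is increasing in $\nu$ by (5), and in $h$ because anchors add information. So the law of $m^\bullet$ is dominated by $\mathcal B_{h+\delta}^r(\nu_{\beta,h+\delta})=\nu_{\beta,h+\delta}$. Consequently

$$\mathbb E\|m^\bullet-m^\circ\|^2\le q(h+\delta)-q(h).$$

Keep only the event that exactly one anchor is added, divide by $\delta$, and let $\delta\to0$. Sum over the path to this anchor and over its label $b$. By the Poisson property, the branches off the path supply the factors of $\mathbf M_r$. Fatou's lemma gives

$$q'(h)\ge\beta^r\sum_b\pi_b\,\mathbb E\Big[|\mathbf M_re_b|\,\Big\|\frac{\mathbf M_re_b}{|\mathbf M_re_b|}-m^\circ\Big\|^2\Big].$$

Here $m^\circ$ is a function of those factors and does not depend on $b$. The vectors $u_b=\mathbf M_re_b/|\mathbf M_re_b|$ satisfy $\|u_b\wedge u_{b'}\|\le C\|u_b-u_{b'}\|$. Together with (7), this yields

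$$q'(h)\ge c\,\beta^r\,\Gamma_r(\nu_{\beta,h})\qquad\text{for all }r.\tag{14}$$

By (7), $\Gamma_{r+r'}\le C\Gamma_r\Gamma_{r'}$. So $\gamma(\nu)=\lim_r\Gamma_r(\nu)^{1/r}$ exists and is uniformly bounded. We claim that it is continuous in $\nu$.

On self-adjoint operators on $\wedge^2\mathbb R^K$, consider the positive linear map

$$\mathcal L_r(X)=\mathbb E\big[(\wedge^2\mathbf M_r)X(\wedge^2\mathbf M_r)^*/|\mathbf M_r|^3\big].$$

Its spectral radius is $\lim_j(\operatorname{tr}\mathcal L_r^j(I))^{1/j}$, and it is continuous in $\nu$ because the space is finite-dimensional. By (7), $\operatorname{tr}\mathcal L_r^j(I)$ is within a factor $C^j$ of $\Gamma_{rj}$, with $C$ independent of $r$ and $\nu$. The spectral radius is therefore within a factor $C$ of $\gamma(\nu)^r$. Taking $r$th roots shows that $\gamma$ is a uniform limit of continuous functions.

By (14), $\gamma(\nu_{\beta,h})\le1/\beta$ for almost every $h$. Letting $h\downarrow0$ proves the first assertion.

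For the second, choose $\beta'>\beta$ with the same visible partition. The integrand of $\Lambda_r$ is convex in each $m_j$, so $\Lambda_r(\nu_\beta)\le\Lambda_r(\nu_{\beta'})$. Under $\nu_{\beta'}$, the product $\mathbf M_r$ preserves both $\mathcal A$ and $\mathcal A^\perp$. For a unit vector $\xi\in\mathcal A^\perp$, it follows that

$$\|\wedge^2\mathbf M_r\|\ge\|\mathbf M_r\mathbf1\wedge\mathbf M_r\xi\|=\|\mathbf M_r\mathbf1\|\,\|\mathbf M_r\xi\|\ge|\mathbf M_r|\,\|\mathbf M_r\xi\|.$$

Hence $\Lambda_r(\nu_{\beta'})\le K\,\Gamma_r(\nu_{\beta'})$. The first assertion, applied at $\beta'$, now gives $\limsup_r\beta\Lambda_r(\nu_\beta)^{1/r}\le\beta/\beta'<1$. ∎

*Proof of Proposition 4.5.* (1) Lemma A.2 gives equitability. Its proof shows that $\mathcal A$ is generated by vectors of the form $\mathbf Bm$, which take equal values on communities with equal rows.

(2) Let $\xi\in\mathcal A^\perp$ be a unit eigenvector with eigenvalue $\lambda$. Replacing each $m_j$ by its mean $\mathbf1$ and using convexity gives $\Lambda_r(\nu_\beta)\ge\lambda^{2r}/\lambda_1^r$. Lemma A.3 then forces $\beta\lambda^2<\lambda_1$. The claim follows because $\Pi$ commutes with $\mathbf B$.

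(3) The squared Hellinger distance between two Poisson processes is at most that between their intensities. By Lemma A.2,

$$\int\big(\sqrt{m(a)}-\sqrt{m(b)}\big)^2d\nu_\beta\le\beta\int\big(\sqrt{\mathbf Bm(a)}-\sqrt{\mathbf Bm(b)}\big)^2d\nu_\beta.$$

Use $m\le1/\min\pi$ on the left and $\mathbf Bm\ge\min B$ on the right. Then sum over $a,b$ in each cell $S$ of $\mathcal P'$, with weights $\pi_a\pi_b/(2\pi(S))$. Let $\Pi'$ project onto the vectors with mean zero on each such cell. We obtain

$$\int\|\Pi'm\|^2d\nu_\beta\le\frac{\beta\lambda'^2}{\min\pi\cdot\min B}\int\|\Pi'm\|^2d\nu_\beta.$$

The factor on the right is less than one, so $\Pi'm=0$ almost surely. ∎
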